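\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gt}{\Gamma_{\mathrm{tail}}}
\newcommand{\Gd}{\Gamma_{\mathrm{dec}}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{The Price of Index Policies for Finite-Horizon\\ Restless Multi-Armed Multi-Action Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what fraction of the optimal reward an index policy can guarantee in a restless bandit with $N$ arms, budget $K$ and horizon $T$. An index may be randomized, may use the whole history of its arm, and may take unlimited time to compute. For binary actions and long horizons the answer is exactly $K/N$. In the worst case, therefore, no index policy improves on giving the budget to a fixed set of $K$ arms. This holds even for identical, unichain, aperiodic arms with seven states and a known model. We also find the dependence on the horizon, up to logarithmic factors. If the indices are \emph{tailored} to the whole instance, the best ratio is $\max\{K/N,\,T^{-1/(K+1)}\}$, and it tends to one in large systems if and only if $\log T=o(K)$. If the indices are \emph{decoupled}, so that each is computed from one arm's model as Gittins' and Whittle's are, the best ratio is $\max\{K/N,\,1/T\}$, however large the system is. We give explicit policies with these guarantees and treat any fixed number of actions. All comparisons are with the true optimal policy, and none uses a complexity assumption. It follows that a learning algorithm which ends by executing an index policy has linear regret on some unichain instance.
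\end{abstract}

\section{Introduction}

In a restless multi-armed multi-action bandit, a controller divides $K$ units of a resource among $N$ arms at each of $T$ steps. Every arm is a Markov decision process (MDP) that keeps evolving whether or not it is served. The standard approach is an \emph{index policy}: each arm receives a score based on its own state, and the resource goes to the highest scores. Gittins \cite{gittins} proved that such a policy is optimal when unserved arms are frozen, one arm is served at a time, and rewards are discounted. Whittle \cite{whittle} proposed an index for restless arms. His proposal has since been applied to scheduling, communication, maintenance and healthcare; see \cite{nino} for a review.

Whittle's index need not exist, and it need not be asymptotically optimal when it does \cite{ww}. A long line of work has therefore looked for better indices, mostly by solving a linear program (LP) that involves all the arms \cite{verloop,hu,brown,zhw}. Xiong, Li and Singh \cite{xls} do so for a finite horizon, heterogeneous arms and multiple actions. They propose the Occupancy-Measured-Reward (OMR) index and learn it from a generative model. Their aim is to compete with the optimal policy, and they object to the earlier practice of competing with a fixed set of arms. Other learning methods estimate an index separately for each arm \cite{ab,neurwin}. Behind all of this work lies the question of how good the best index policy is.

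The known negative results leave this question open, for three reasons. Firstly, many concern particular policies, such as Whittle's \cite{ww,ghosh} or those that track an LP solution \cite{ywy}. Secondly, computational hardness \cite{pt} restricts only indices that can be computed efficiently, and a large gap in the LP relaxation \cite{gms} affects the optimal policy as well. Thirdly, the results that do cover all indices show that they fail to be optimal, or lose a constant factor, without determining the loss. Such results are known for switching costs \cite{banks} and for partially observed arms \cite{gms,ortner}. A related impossibility for regret in stochastic bandits appears in \cite{gore}. We know of no earlier determination of the approximation ratio of index policies for general restless bandits.

We determine this ratio. For binary actions our contributions are as follows.

\noindent$\bullet$ \textbf{No index policy beats a fixed set of arms.}
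For all $K<N$ and $\epsilon>0$, we construct one seven-state arm such that, on $N$ copies of it, every index policy earns at most a fraction $K/N+\epsilon$ of the optimum at all large horizons (Theorem~\ref{thm:seven}). A fixed set of $K$ arms always earns a fraction $K/N$.

\noindent$\bullet$ \textbf{The ratio at every horizon.}
For indices tailored to the instance, the ratio is $\max\{K/N,T^{-1/(K+1)}\}$ up to a factor $\cO((\log T)^{1/(K+1)})$ (Theorem~\ref{thm:tail}). For decoupled indices it is $\max\{K/N,1/T\}$ up to a factor $\cO(\log^2T)$ (Theorem~\ref{thm:dec}). Scaling up the arms and the budget together removes the first loss but not the second. This quantifies what is gained by solving a joint LP as in \cite{xls}.

\noindent$\bullet$ \textbf{Index policies that attain these ratios.}
The \emph{Stand-Alone Value Index Policy} is deterministic and decoupled, and needs neither $N$, $K$ nor indexability. The \emph{Seniority Index Policy} solves one LP and favors arms that have already been served often (Theorem~\ref{thm:pos}).

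\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\one(\cdot)$ for an indicator, and $\oplus$ for addition modulo two.

\section{System Model}\label{sec:model}

We use the model of \cite{xls}. Arm $n\in[N]$ has a finite state space, actions $\{0,1,\dots,A\}$, a transition kernel $P_n$, an initial distribution, and rewards $r_n(s,a)\in[0,1]$ with $r_n(s,0)=0$. Its state and action at step $t$ are $s_n(t)$ and $a_n(t)$, and it is \emph{active} if $a_n(t)>0$. Initial states are independent, and so are the transitions given the actions. A policy observes the joint history and must satisfy $\sum_n a_n(t)\le K$ at every step. Its value and the optimal value are
\[
R(\pi,T)=\E_\pi\sum_{t=1}^T\sum_{n=1}^N r_n(s_n(t),a_n(t)),\qquad R^{opt}(T)=\max_\pi R(\pi,T).
\]
Time-dependent arms fit this model if we put the time into the state and absorb after step $T$. The resulting MDPs are unichain. Define
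\[
\kappa=\lfloor K/A\rfloor,\qquad \alpha=\kappa/N.
\]
Thus $\kappa$ arms can receive the largest action at once, and $\kappa+1$ cannot. We assume $1\le\kappa<N$ and $T\ge2$. For binary actions, $\kappa=K$ and $\alpha=K/N$.

\noindent\textbf{Index policies.} At each step, arm $n$ reports $A$ numbers $\psi_{n,1}(t)\ge\dots\ge\psi_{n,A}(t)$. The $K$ largest positive entries, or all of them if there are fewer, receive one unit each. Ties are broken by arm number. The action of an arm is the number of units it receives. The report of arm $n$ is an arbitrary function of $n$, $t$, its own states up to step $t$, its own actions up to step $t-1$, and a random seed $\omega$. The seed is shared by all arms and is independent of their initial states and transitions. It can also supply private randomness and random tie-breaking.

We distinguish two ways of choosing these functions. A \emph{tailored} index policy chooses them with knowledge of the whole instance. A \emph{decoupled} rule chooses the function of arm $n$ from that arm's MDP and the numbers $n,N,K,A,T$. For fixed $N,K,A,T$, the best guarantees are
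\[
\Gt=\inf_{\text{instances}}\ \sup_{\text{index policies }\pi}\frac{R(\pi,T)}{R^{opt}(T)},
\qquad
\Gd=\sup_{\text{decoupled rules }\pi}\ \inf_{\text{instances}}\frac{R(\pi,T)}{R^{opt}(T)},
\]
where instances with $R^{opt}(T)=0$ are excluded. Clearly $\Gd\le\Gt$.

The myopic, Gittins and Whittle indices are decoupled. With binary actions and one budget, the priority policies of \cite{verloop}, the ID policy of \cite{zhw} and the OMR policy of \cite{xls} are tailored index policies. In the last two, an arm reports its priority if its randomly drawn action is active, and zero otherwise. A policy that re-solves an LP from the current joint state is not an index policy in this sense. Some such restriction is necessary, because every policy can be written with scores that depend on the joint state.

\section{Index Policies with Worst-Case Guarantees}

We first design one policy of each kind. Section~\ref{sec:limits} shows that their guarantees cannot be substantially improved.

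\subsection{The Stand-Alone Value Index Policy}

Let $V_n(s,t)$ be the largest expected reward that arm $n$ can collect from state $s$ during steps $t,\dots,T$ if there is no budget, with $V_n(\cdot,T+1)=0$. Let $a_n^\star(s,t)$ be an optimal action. The \emph{stand-alone value} of the arm is
\begin{equation}\label{eq:U}
U_n(t)=\sum_{u<t}r_n(s_n(u),a_n(u))+V_n(s_n(t),t).
\end{equation}
Algorithm~\ref{alg:sav} ranks the arms by this quantity.

\begin{algorithm}[h]
\caption{\emph{Stand-Alone Value Index Policy}}\label{alg:sav}
\begin{algorithmic}[1]
\STATE Each arm computes $V_n$ and $a_n^\star$ by backward induction.
\FOR{$t=1,\dots,T$}
\STATE Arm $n$ reports $1+U_n(t)$ in its first $a_n^\star(s_n(t),t)$ entries and $0$ in the others.
\STATE The $K$ largest positive entries receive one unit each.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Seniority Index Policy}

The \emph{relaxed problem} requires only that $\sum_n\E a_n(t)\le K$ at each step. It is an LP in the probabilities $\Prob(s_n(t)=s,a_n(t)=a)$ \cite{altman,xls}. Its solution gives randomized Markov policies $\chi_n$, one per arm. When run independently, they use at most $K$ units in expectation at each step, and their total expected reward is at least $R^{opt}(T)$.

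The \emph{Seniority Index Policy} has parameters $\gamma\in[0,1]$ and $\ell\ge1$. Each arm is enrolled independently with probability $\gamma$, and arms that are not enrolled always report zeros. An enrolled arm draws an action $a$ from $\chi_n$ and requests $a$ units. It is \emph{senior} if it has already been active at least $\ell$ times. Its first $a$ entries equal $2$ if it is senior and $1$ otherwise, and its other entries are zero. Once an arm receives less than it requested, it reports zeros for the rest of the horizon.

\subsection{Performance Guarantees}

\begin{theorem}\label{thm:pos}
On every instance, the ratio $R(\pi,T)/R^{opt}(T)$ is at least
\begin{enumerate}
\item[(a)] $\max\{\alpha,\,1/(4AT)\}$ for the Stand-Alone Value Index Policy;
\item[(b)] $T^{-1/(\kappa+1)}/(56A)$ for the Seniority Index Policy with $\gamma=\frac{\kappa}{14K}T^{-1/(\kappa+1)}$ and $\ell=\lceil T^{\kappa/(\kappa+1)}\rceil$;
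\item[(c)] $(1-2\epsilon)(1-Te^{-\epsilon^2\kappa/3})$ for the Seniority Index Policy with $\gamma=1-2\epsilon$ and any $\ell$, if $1/\kappa\le\epsilon\le1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The ratio $\alpha$ is also obtained by reserving the budget for the $\kappa$ arms with the largest $V_n(s_n(1),1)$. Whittle's index does not guarantee it. Let $N=2$ and $K=A=1$. Arm 1 pays $1$ at step $T$ if it has been active at every step, and arm 2 pays $2/T$ if it is active at step 1. Their finite-horizon Whittle indices at step 1 are $1/T$ and $2/T$, so the ratio is $2/T$. Parts (b) and (c) adapt randomized rounding \cite{rt} to random trajectories. The exponent $1/(\kappa+1)$ is familiar from packing integer programs \cite{srinivasan}.
\end{remark}

\section{Limits of Index Policies}\label{sec:limits}

\subsection{The Rescheduling Lemma}

All three of our constructions use one situation. An arm has an appointment in slot $\sigma\in\{0,1\}$, where $\sigma$ is a fair bit that only this arm has just seen. Activating the arm moves the appointment to the other slot, so the final slot is $\sigma\oplus\one(a>0)$. A controller that sees the joint state can choose either slot. The following lemma says that an index policy cannot do so reliably, even if all other arms try to help.

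\begin{lemma}\label{lem:default}
Suppose that the first entry of an arm's report is $u_0$ if $\sigma=0$ and $u_1$ if $\sigma=1$. Call $\phi=\one(u_0\ge u_1)$ its \emph{default slot}. For any fixed reports of the other arms, at least one value of $\sigma$ gives $\sigma\oplus\one(a>0)=\phi$.
\end{lemma}

\begin{proof}
The arm is active exactly when its first entry is positive and fewer than $K$ entries of other arms precede it. Hence $\one(a>0)$ is nondecreasing in the first entry. If $\one(a>0)$ is the same for both values of $\sigma$, then both slots occur. Otherwise the arm is active only with the larger first entry. The final slot is then $1$ for both values of $\sigma$ if $u_0>u_1$, and $0$ for both if $u_0<u_1$.
\end{proof}

The default slot depends only on what the arm knew before seeing $\sigma$. The arm ends up there with probability at least $1/2$, whether or not that slot is already full.

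\subsection{Identical Arms and Long Horizons}

Let $\xi^{opt}$ be the optimal long-run average reward of the $N$-armed system.

\begin{theorem}\label{thm:seven}
For all $N,K,A$ and $\epsilon>0$, there are a time-homogeneous seven-state MDP and a number $T_0$ with the following properties. The MDP is unichain and aperiodic under every stationary policy. On $N$ copies of it, for every $T\ge T_0$, every index policy $\pi$ satisfies
\[
R(\pi,T)\le(\alpha+\epsilon)\min\{R^{opt}(T),\,T\xi^{opt}\}.
\]
Consequently, $\lim_{T\to\infty}\Gt=\lim_{T\to\infty}\Gd=\alpha$.
\end{theorem}

In this MDP, an arm occasionally receives a fixed or a movable appointment. If it misses one, it is out of service for a long time. A simple stationary policy resolves almost all conflicts by rescheduling. By Lemma~\ref{lem:default}, an index policy loses arms at a much higher rate whenever more than $\kappa$ are in service. We choose the recovery rate between these two rates.

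\begin{remark}
The MDP depends on $N$, $K$ and $\epsilon$, and it mixes slowly. The theorem therefore does not conflict with asymptotic optimality for a fixed arm as $N\to\infty$. It also holds for discount factors $\beta$ close enough to one. Indeed, the discounted value is $(1-\beta)\sum_T\beta^{T-1}R(\pi,T)$, and our comparison policy does not depend on $T$. With discounting and one activation per step, the best ratio of an index policy thus falls from $1$ for frozen arms to $1/N$ for restless arms.
\end{remark}

\subsection{Tailored Indices at a Finite Horizon}

\begin{theorem}\label{thm:tail}
Let $\kappa<m\le N$, $Q=\binom{m}{\kappa+1}$ and $\epsilon\in(0,1]$. If $T\ge12\,Q\ln(eQ/\epsilon)$, then $\Gt\le(\kappa+\epsilon)/m$. For every $T$,
\begin{equation}\label{eq:tail}
\max\Big\{\alpha,\ \frac{T^{-1/(\kappa+1)}}{56A}\Big\}\ \le\ \Gt\ \le\ \max\Big\{2\alpha,\ 19\Big(\frac{\ln(eT)}{T}\Big)^{1/(\kappa+1)}\Big\}.
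\end{equation}
The upper bounds remain true if every report may also use the states and actions of all arms up to the previous step.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Along any sequence of parameters with $\kappa\to\infty$ and $\limsup\alpha<1$, we have $\Gt\to1$ if and only if $(\log T)/\kappa\to0$.
\end{corollary}

The instance contains a repeated rescheduling test for every set of $\kappa+1$ arms. Using one constraint for each set of this size follows the packing instances of Chekuri and Khanna \cite{ck}. Arms that must win at each of several steps appear in online set packing \cite{emek}. In our instance, however, the optimal policy passes every test and keeps every arm.

\subsection{Decoupled Indices at a Finite Horizon}

\begin{theorem}\label{thm:dec}
For every $T$,
\[
\max\Big\{\alpha,\frac1{4AT}\Big\}\ \le\ \Gd\ \le\ \min\bigg\{\alpha+\Big(\frac{8}{\alpha T}\Big)^{1/5},\ \ 9\lceil5\log_2T\rceil^2\max\Big\{\alpha,\frac1T\Big\}\bigg\}.
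\]
\end{theorem}

Here each arm has a list of appointments and may cancel one of them in advance. One step lies on every list, and the right choice is to cancel that one. An arm cannot recognize this step from its own model. Hiding the important items among others that look the same is an idea from lower bounds for allocation without interaction \cite{dno}. The new difficulty is that the arms do interact, through the allocations. We use Lemma~\ref{lem:default} to show that even fully informed arms cannot steer another arm to the right choice.

\begin{remark}
These bounds depend on $N$ and $K$ only through $\alpha$. Let $N=\rho M$ and $K=\rho A$, as in the scaling of \cite{whittle,xls}. The instances behind the first upper bound consist of $M$ classes of $\rho$ identical arms, and the classes come from a finite family that does not depend on $\rho$. So for every decoupled rule, some fixed list of classes gives a ratio of at most $1/M+(8M/T)^{1/5}$ for infinitely many $\rho$. On the same classes, a tailored index has ratio tending to one by Theorem~\ref{thm:pos}(c).
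\end{remark}

\subsection{Consequences for Reinforcement Learning}

The regret considered in \cite{xls} is $T\xi^{opt}-R(\pi,T)$.

\begin{corollary}\label{cor:rl}
Consider an algorithm that draws any number of samples from a generative model, acts arbitrarily for $o(T)$ steps, and then executes an index policy. On the instance of Theorem~\ref{thm:seven}, its regret is at least $(1-\alpha-\epsilon-o(1))\,T\xi^{opt}$.
\end{corollary}

\begin{remark}
With binary actions, the algorithm of \cite{xls} has this form. The $\cO(\sqrt T)$ bound stated in \cite[Theorem 2]{xls} therefore cannot hold for all unichain arms, and no other index or sample size would repair it. A guarantee for such an algorithm must restrict the arms, allow a linear term, or use a weaker benchmark.
\end{remark}

\section{Conclusion}

We have shown that the worst-case ratio of index policies over long horizons is exactly that of a fixed set of arms. At a finite horizon, tailored indices are near-optimal when the budget is large compared with $\log T$, while decoupled indices gain essentially nothing from scale. The limit $\alpha$ and the threshold in Corollary~\ref{cor:threshold} are sharp. At intermediate horizons our bounds differ by logarithmic factors and a factor $A$, and we have not closed these gaps. The results concern the worst case, so they do not rule out good index policies for structured families of arms.

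\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:pos}}

\subsection{The Stand-Alone Value Index Policy}

Let $\pi$ be this policy, and let $\Phi(t)$ be the sum of the $\kappa$ largest values $U_n(t)$ in \eqref{eq:U}.

\begin{lemma}\label{lem:sub}
$R(\pi,T)\ge\E\Phi(t)$ for every $t\in[T]$.
\end{lemma}

\begin{proof}
The $\kappa$ arms with the largest $U_n(t)$, with ties broken by arm number, request at most $\kappa A\le K$ units. Each of them therefore receives exactly $a_n^\star(s_n(t),t)$. By the Bellman equation, the conditional mean of $U_n(t+1)$ equals $U_n(t)$ for these arms. Since $\Phi(t+1)$ is at least the sum of their new values, $\Phi$ is a submartingale. Finally, $\Phi(T+1)$ is at most the total reward collected.
\end{proof}

Taking $t=1$ gives $R(\pi,T)\ge\alpha\sum_n\E V_n(s_n(1),1)\ge\alpha R^{opt}(T)$.

For the second bound, run $\pi$ and an optimal policy with the same initial states, and generate each transition of each arm from the same uniform random variable in both systems. Let $\tau_n$ be the first step at which arm $n$ is active in either system, or $T+1$ if there is none. The two copies of the arm agree up to step $\tau_n$ and earn nothing before it. Under the optimal policy, the quantity \eqref{eq:U} is a supermartingale in the joint filtration. By optional stopping, that policy earns at most $\E[U_n(\tau_n)\one(\tau_n\le T)]$ from arm $n$, and $U_n(\tau_n)$ is the same in both systems.

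At most $2K$ arms have $\tau_n=t$, and their values $U_n(t)$ sum to at most $(2K/\kappa)\Phi(t)$. Lemma~\ref{lem:sub} and $K<2\kappa A$ give
\[
R^{opt}(T)\le\frac{2K}{\kappa}\sum_{t=1}^T\E\Phi(t)\le4AT\,R(\pi,T).
\]
This proves (a).

\subsection{The Seniority Index Policy}

Give each arm an \emph{ideal trajectory}, which follows $\chi_n$ if the arm is enrolled and is passive otherwise. These trajectories are independent. They use at most $\gamma K$ units in expectation at each step, and their total expected reward is at least $\gamma R^{opt}(T)$. Couple each arm with its ideal trajectory until it is first refused a unit. Every actual request then equals the ideal action or zero, and an arm that is never refused earns its ideal reward. It suffices to bound the probability that arm $n$ is ever refused, conditionally on its ideal trajectory.

If arm $n$ is refused, then other arms have more than $K-A$ entries ahead of it, and these belong to at least $\kappa$ arms. There are two cases.
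\begin{itemize}
\item Arm $n$ is not senior. The refusal occurs at one of its first $\ell$ ideal activations. At a given step, the activation probabilities of the other ideal trajectories sum to at most $\gamma K$. So at least $\kappa$ of them are active with probability at most $(\gamma K)^\kappa/\kappa!\le(e\gamma K/\kappa)^\kappa$.
\item Arm $n$ is senior. Then at least $\kappa$ other arms are senior. The expected number of ideal trajectories with at least $\ell$ activations is at most $\gamma KT/\ell$. By Markov's inequality, this case has probability at most $\gamma KT/(\ell\kappa)$.
\end{itemize}
Put $y=T^{-1/(\kappa+1)}$. The parameters in (b) satisfy $\gamma K/\kappa=y/14$ and $yT=y^{-\kappa}\le\ell\le2y^{-\kappa}$. The refusal probability is thus at most
\[
\ell\Big(\frac{ey}{14}\Big)^\kappa+\frac{yT}{14\ell}\le\frac{2e+1}{14}<\frac12.
\]
The ratio is at least $\gamma/2\ge y/(56A)$, which proves (b).

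In (c) we have $A\le K/\kappa\le\epsilon K$. A refusal requires the other ideal actions to sum to more than $(1-\epsilon)K$, while their mean is at most $(1-2\epsilon)K$. They are independent and lie in $[0,A]$. By Bernstein's inequality this has probability at most $e^{-\epsilon^2K/(3A)}\le e^{-\epsilon^2\kappa/3}$ at each step. A union bound over the $T$ steps proves (c). \qed

\section{Proof of Theorem~\ref{thm:seven}}

Let $\eta\in(0,1/2)$, and set
\[
q=\eta^4,\qquad q'=\eta^6,\qquad\lambda=q+q',\qquad\delta=\eta^{6\kappa+5}.
\]
In this appendix, constants in $\cO(\cdot)$ depend only on $N$. The states are $\sI$ (idle), $\sF_0,\sF_1$ (movable appointment), $\sC_2,\sC_1,\sC_0$ (appointment in two, one or zero steps), and $\sD$ (down). All arms start in $\sI$. The transitions are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
State & Action & Next state\\
\midrule
$\sI$ & $a=0$ & $\sF_0$ or $\sF_1$ with probability $q/2$ each, $\sC_2$ with probability $q'$, otherwise $\sI$\\
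$\sI$ & $a>0$ & $\sD$\\
$\sF_\sigma$ & any & $\sC_{\sigma\oplus\one(a>0)}$\\
$\sC_2$, $\sC_1$ & any & $\sC_1$, $\sC_0$ respectively\\
$\sC_0$ & $a=A$ & $\sI$\\
$\sC_0$ & $a<A$ & $\sD$\\
$\sD$ & any & $\sI$ with probability $\delta$, otherwise $\sD$\\
\bottomrule
\end{tabular}
\end{center}

The only nonzero reward is $r(\sC_0,A)=1$. Under every stationary policy, $\sI$ is reachable from all states, and the recurrent class contains a self-loop at $\sI$ or $\sD$. The MDP is therefore unichain and aperiodic.

We generate the transitions from independent variables attached to each arm and step. An \emph{arrival coin} shows ``movable'', ``fixed'' or ``none'' with probabilities $q$, $q'$ and $1-\lambda$. A fair bit chooses between $\sF_0$ and $\sF_1$, and a third coin decides recovery from $\sD$. An arm is \emph{busy} if it is in neither $\sI$ nor $\sD$. An \emph{arrival} is a move from $\sI$ to a busy state, and a \emph{failure} is a move into $\sD$ from another state.

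\subsection{The Reward of a Centralized Policy}

\begin{lemma}\label{lem:central}
There is a stationary policy $\pi^c$ such that $R(\pi^c,T)\ge\lambda T(N-\cO(\eta))$ for all $T\ge1/\delta$.
\end{lemma}

\begin{proof}
Let $c_i(t)$ and $f_i(t)$ count the arms in $\sC_i$ and $\sF_i$. For $i\in\{0,1\}$, let $w_i=c_{i+1}+f_i$. This is the number of arms that enter $\sC_i$ if no appointment is moved. The number of busy arms is $c_0+w_0+w_1$.

The policy gives action $A$ to $\min\{c_0,\kappa\}$ arms in $\sC_0$. Suppose that at most $2\kappa$ arms are busy and $w_i>\kappa$, which can hold for only one $i$. Then it also gives action $1$ to $\min\{f_i,w_i-\kappa\}$ arms in $\sF_i$. All other arms are passive. The policy is feasible, because in this case $c_0+w_i-\kappa\le\kappa$.

Whenever at most $2\kappa$ arms are busy at step $t$, we have
\begin{equation}\label{eq:load}
c_i(t+1)\le\max\{\kappa,c_{i+1}(t)\},\qquad i=0,1.
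\end{equation}
This is clear if $w_0,w_1\le\kappa$. If $w_i>\kappa$, then $c_i(t+1)=\max\{\kappa,c_{i+1}(t)\}$ and $c_{1-i}(t+1)\le w_0+w_1-\kappa\le\kappa$.

Call step $t$ \emph{bad} if $c_2(t)>\kappa$ or more than $2\kappa$ arms are busy. An arm in $\sC_2$ had a ``fixed'' coin at the previous step. A busy arm had a coin other than ``none'' at one of the previous three steps. Since $8\kappa+4\ge6\kappa+6$,
\[
\Prob(t\text{ is bad})\le2^N\big((q')^{\kappa+1}+(3\lambda)^{2\kappa+1}\big)=\cO(\eta^{6\kappa+6})=\cO(\eta\delta).
\]
A failure at step $t$ requires $c_0(t)>\kappa$. By \eqref{eq:load}, step $t-1$ or step $t-2$ is then bad. So the expected number of failures per step is $\cO(\eta\delta)$.

The expected number $x_t$ of arms in $\sD$ satisfies $x_1=0$ and $x_{t+1}\le(1-\delta)x_t+\cO(\eta\delta)$, so $x_t=\cO(\eta)$. The expected number of busy arms is at most $3\lambda N$. Hence $N-\cO(\eta)$ arms are idle in expectation at every step. Each arrival in the first $T-3$ steps ends in a reward or a failure by step $T$. Therefore
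\[
R(\pi^c,T)\ge\lambda(T-3)(N-\cO(\eta))-\cO(\eta\delta T)=\lambda T(N-\cO(\eta)).\qedhere
\]
\end{proof}

\subsection{The Reward of an Index Policy}

Fix an index policy $\pi$ and arbitrary initial states. Let $I(t)$ be the number of idle arms. Let $\mathcal F_t$ be generated by the seed and the joint history up to the states at step $t$.

\begin{lemma}\label{lem:fail}
Let $t\le T-4$. On the event $\{I(t)>\kappa\}$, the conditional probability given $\mathcal F_t$ of a failure during steps $t,\dots,t+4$ is at least $\theta=2^{-N-1}q(q')^\kappa$.
\end{lemma}

\begin{proof}
Choose an idle arm $n$ and a set $G$ of $\kappa$ other idle arms. Consider the continuation of the history of arm $n$ in which it is idle and passive at steps $t$ and $t+1$ and is in $\sF_\sigma$ at step $t+2$. Its two possible reports at step $t+2$ are determined by $\mathcal F_t$. So is the default slot $\phi$ of Lemma~\ref{lem:default}.

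Let $E$ be the following event about the arrival coins. Arm $n$ has ``none'' at step $t$ and ``movable'' at step $t+1$. Every arm in $G$ has ``fixed'' at step $t+\phi$, and has ``none'' at step $t$ if $\phi=1$. Then
\[
\Prob(E\mid\mathcal F_t)\ge q(q')^\kappa(1-\lambda)^{\kappa+1}\ge2\theta.
\]
Condition on all randomness other than the fair bit $\sigma$ of arm $n$ at step $t+1$, and suppose that $E$ holds. If one of the chosen arms is activated while idle at step $t$ or $t+1$, there is a failure. Otherwise, all arms in $G$ are in $\sC_0$ at step $t+3+\phi$, and arm $n$ has the history considered above.

The reports of the other arms at step $t+2$ do not depend on $\sigma$. By Lemma~\ref{lem:default}, with probability at least $1/2$ arm $n$ is in $\sC_\phi$ at step $t+3$, and hence in $\sC_0$ at step $t+3+\phi$. Then $\kappa+1$ arms need action $A$ at the same step, and one of them fails.
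\end{proof}

\begin{lemma}\label{lem:index}
For all $T\ge1/\delta$ and all initial states, $R(\pi,T)\le\lambda T(\kappa+\cO(\eta))$.
\end{lemma}

\begin{proof}
An arm must recover between two failures. The expected number of failures is therefore at most $N+\delta NT\le2\delta NT$. Each failure lies in at most five of the windows of Lemma~\ref{lem:fail}. Since $\delta/\theta=2^{N+1}\eta$,
\[
\sum_{t=1}^T\Prob(I(t)>\kappa)\le4+\frac{10\,\delta NT}{\theta}=\cO(\eta T).
\]
Apart from at most one reward per arm, each reward follows its own arrival. Hence
\[
R(\pi,T)\le N+\lambda\sum_{t=1}^T\E I(t)\le N+\lambda T(\kappa+\cO(\eta)).
\]
The term $N$ is $\cO(\eta\lambda T)$, because $1/T\le\delta\le\eta\lambda$.
\end{proof}

\subsection{The Ratio}

By Lemma~\ref{lem:central}, both $R^{opt}(T)$ and $T\xi^{opt}$ are at least $\lambda T(N-\cO(\eta))$ for $T\ge T_0=1/\delta$. By Lemma~\ref{lem:index}, the ratio is at most $(\kappa+\cO(\eta))/(N-\cO(\eta))$. This is below $\alpha+\epsilon$ for small $\eta$. The two limits follow from $\alpha\le\Gd\le\Gt$, which holds by Theorem~\ref{thm:pos}(a). \qed

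\medskip
For Corollary~\ref{cor:rl}, condition on the samples and on the initial $o(T)$ steps, which earn $o(T)$. Lemma~\ref{lem:index} applies to the remaining steps, since it holds for every index policy and all initial states. \qed

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\subsection{The Instance}

Only $m$ arms can earn a reward, and the other $N-m$ have zero rewards. Each of the $m$ arms starts alive and stays dead once it dies. When we say that an arm \emph{needs} a step, we mean that it dies unless it receives action $A$ at that step.

Let $J=\lceil4\ln(Q/\epsilon)\rceil$. For each set $G$ of $\kappa+1$ of these arms, we schedule $J$ \emph{tests}. The tests occupy disjoint periods. Each has three steps: a decision step, slot $0$ and slot $1$. The arms of $G$ have the following roles.
\begin{itemize}
\item The first arm sees a fresh fair bit $\sigma$ in its state at the decision step. If its action there is $a$, it needs slot $\sigma\oplus\one(a>0)$.
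\item The second arm sees a fresh fair bit $v$ in its state at the decision step. It needs slot $v$.
\item The other $\kappa-1$ arms need both slots.
\end{itemize}
Actions have no other effect during the tests. After the tests come $\lceil m/\kappa\rceil$ payment steps, and each arm is assigned to one of them, with at most $\kappa$ arms per step. An arm earns $1$ if it is alive and active at its payment step. There are no other rewards.

Since $\lceil m/\kappa\rceil\le m-\kappa+1\le2Q$, the construction takes at most $3JQ+2Q\le12Q\ln(eQ/\epsilon)$ steps. Nothing happens in any remaining steps.

A policy that sees both bits activates the first arm at the decision step exactly when $\sigma=v$. Each slot is then needed by exactly $\kappa$ arms, and all of them can be served. Thus $R^{opt}(T)=m$.

\subsection{The Reward of an Index Policy}

\begin{lemma}\label{lem:tests}
Every index policy earns at most $\kappa+\epsilon$, even if its reports may use the joint history up to the previous step.
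\end{lemma}

\begin{proof}
Consider a test for $G$. Condition on the seed and on the joint history before the decision step, and suppose that all arms of $G$ are alive. The two possible reports of the first arm are now fixed, and so is its default slot $\phi$. With probability $1/2$ we have $v=\phi$. Given $v$, the reports of all other arms are fixed. By Lemma~\ref{lem:default}, the first arm needs slot $\phi$ with conditional probability at least $1/2$. So with probability at least $1/4$, all $\kappa+1$ arms need the same slot and one of them dies.

It follows that all arms of $G$ survive with probability at most $(3/4)^J\le\epsilon/Q$. Let $Z$ be the number of survivors among the $m$ arms. Summing over $G$ gives $\E\binom{Z}{\kappa+1}\le\epsilon$. Since $Z\le\kappa+\binom{Z}{\kappa+1}$, the reward is at most $\E Z\le\kappa+\epsilon$.
\end{proof}

\subsection{The Ratio}

Lemma~\ref{lem:tests} proves the first claim of the theorem. The lower bound in \eqref{eq:tail} is Theorem~\ref{thm:pos}(a) and (b). For the upper bound, put
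\[
x=\Big(\frac{T}{12\ln(eT)}\Big)^{1/(\kappa+1)}.
\]
Since $2e\sqrt{12}<19$, it suffices to show that $\Gt\le\max\{2\alpha,2e/x\}$. This is trivial if $x<e$. Otherwise take $m=\min\{N,\lfloor(\kappa+1)x/e\rfloor\}$, which exceeds $\kappa$. Then
\[
Q\le\Big(\frac{em}{\kappa+1}\Big)^{\kappa+1}\le x^{\kappa+1}\le T,
\]
so $12Q\ln(eQ)\le T$. The first claim with $\epsilon=1$ gives $\Gt\le(\kappa+1)/m\le\max\{2\alpha,2e/x\}$. \qed

\medskip
We now prove Corollary~\ref{cor:threshold}. If $(\ln T)/\kappa\to0$, apply Theorem~\ref{thm:pos}(c) with an arbitrarily small fixed $\epsilon$. Otherwise, pass to a subsequence on which $\ln T\ge c\kappa$ for some $c>0$, and let $m=\kappa+1+\lfloor\zeta\kappa\rfloor$. Then
\[
\frac{\ln Q}{\kappa}\to(1+\zeta)\ln(1+\zeta)-\zeta\ln\zeta.
\]
Choose $\zeta>0$ so small that this limit is below $c$ and that eventually $m\le N$. The first claim with $\epsilon=1$ gives $\limsup\Gt\le1/(1+\zeta)<1$ along the subsequence. \qed

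\section{Proof of Theorem~\ref{thm:dec}}

\subsection{A Random Instance}

Fix integers $h,b\ge1$ and $1\le m\le N$, and put $L=2^b$, $j=hb$ and $M=\lceil m/\kappa\rceil$. As in Appendix~\ref{app:tail}, only $m$ arms can earn a reward, and an arm dies if it does not receive action $A$ at a step that it needs. Divide these $m$ arms into $M$ groups of at most $\kappa$ arms. Arms in the same group have the same MDP. There are three phases.

\noindent\textbf{Cancellation.} This phase has $Mj$ steps, of which $j$ are the \emph{decision steps} of each group. At its $i$th decision step, an arm sees a fresh fair bit $\sigma_i$. If its action is $a\in\{0,1\}$, it stores $y_i=\sigma_i\oplus a$ in its state. It dies if $a\ge2$. It also dies if it is active at any other step of this phase.

\noindent\textbf{Service.} This phase has $h$ blocks of $M(L-1)+1$ steps. Independently for each block, choose a uniformly random partition of its steps into one \emph{hub} and $M$ sets of size $L-1$, one for each group. The \emph{list} of a group consists of its own set and the hub. Its $L$ steps are labeled by $\{0,1\}^b$ in chronological order. Cut the stored word $y$ into $h$ pieces of $b$ bits. In block $k$, an arm needs every step on its list except the one labeled by the $k$th piece.

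\noindent\textbf{Payment.} This phase has one step for each group. An arm earns $1$ if it is alive and active at the step of its group.

The partitions are drawn when the instance is chosen, and each outcome is an instance with independent arms. The MDP of an arm records its lists, but not which steps are the hubs. The construction takes at most $Mh(b+L+1)\le2MhL$ steps.

Fix one of the $m$ arms. Let $\mathcal L$ denote its lists, and let $H\in\{0,1\}^j$ be the concatenation of the labels of the hubs in these lists. By symmetry, $H$ is uniform and independent of $\mathcal L$. Call its actions in the cancellation phase \emph{correct} if they equal $\sigma_i\oplus H_i$ at the $i$th decision step and $0$ at all other steps.

A policy that knows the instance can give every arm its correct actions, because only one group decides at a time. Then no arm needs a hub, and each other step of the service phase is needed by one group only. Hence $R^{opt}(T)=m$ on every instance.

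\subsection{The Reward of a Decoupled Rule}

\begin{lemma}\label{lem:spell}
Under any decoupled rule, the probability that a given arm ends the cancellation phase alive and with $y=H$ is at most $(3/4)^{j/2}$. The probability includes the choice of the instance.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that the actions of the arm are correct up to and including its $i$th decision step, and let $E_0$ be the sure event. It suffices to bound $\Prob(E_j)$.

Consider the history that the arm would have before its $i$th decision step if all its actions had been correct. This history is a function of $(\mathcal L,\sigma_{<i},H_{<i})$. Let $\phi_i$ be the default slot given by the two reports that the rule would make after it. Since the rule is decoupled, $\phi_i$ is a function of $(\omega,\mathcal L,\sigma_{<i},H_{<i})$. It is defined whether or not this history occurs. Put
\[
X_i=\one(\phi_i\ne H_i),\qquad X=\sum_{i=1}^jX_i.
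\]
We estimate $X$ by revealing the randomness in two different orders.

First, condition on $(\omega,\mathcal L,\sigma_1,\dots,\sigma_j)$. The bits of $H$ remain independent and fair, and $\phi_i$ depends only on the earlier ones. So the $X_i$ are independent fair bits, and
\begin{equation}\label{eq:first}
\E\,2^{-X}=(3/4)^j.
\end{equation}

Second, let $W$ consist of the seed, the whole instance, and the fair bits of all other arms. The pair $(W,\sigma_{<i})$ determines $X_i$ and the joint history before the $i$th decision step. It also determines the reports of the other arms at that step. If the arm has already received an incorrect action, then $E_i$ fails. Otherwise its history is the one used to define $\phi_i$. By Lemma~\ref{lem:default}, at least one value of $\sigma_i$ gives $\sigma_i\oplus\one(a>0)=\phi_i$. When $X_i=1$, this value makes the action incorrect. Therefore
\[
\Prob(E_i\mid W,\sigma_{<i})\le2^{-X_i}\one(E_{i-1}).
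\]
Multiplying by $2^{X_1+\dots+X_i}$, taking expectations and inducting on $i$ gives
\begin{equation}\label{eq:second}
\E\big[\one(E_j)2^X\big]\le1.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:first} and \eqref{eq:second},
\[
\Prob(E_j)\le\big(\E[\one(E_j)2^X]\big)^{1/2}\big(\E\,2^{-X}\big)^{1/2}\le(3/4)^{j/2}.\qedhere
\]
\end{proof}

An arm that is paid although $y\ne H$ must have received action $A$ at some hub. At most $h\kappa$ arms can do so. By Lemma~\ref{lem:spell}, the reward averaged over the instance is at most $h\kappa+m(3/4)^{j/2}$, and some instance gives no more than this average. Since $(3/4)^{1/2}<2^{-1/5}$, we obtain
\begin{equation}\label{eq:master}
\Gd\le\frac{h\kappa}{m}+2^{-hb/5}\qquad\text{whenever}\qquad T\ge2^{b+1}h\lceil m/\kappa\rceil.
\end{equation}

\subsection{The Ratio}

The lower bound is Theorem~\ref{thm:pos}(a).

The first upper bound is trivial unless $T\ge8/\alpha$. In that case take $h=1$ and $m=N$, so that $M\le2/\alpha$, and let $b=\lfloor\log_2(T/(2M))\rfloor\ge1$. Then $2^b\ge\alpha T/8$, and \eqref{eq:master} gives $\Gd\le\alpha+(8/(\alpha T))^{1/5}$.

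For the second upper bound, take $b=1$ and $h=\lceil5\log_2T\rceil$. The bound is trivial if $T<4h$. Otherwise let $m=\min\{N,\kappa\lfloor T/(4h)\rfloor\}$. Then \eqref{eq:master} applies and gives
\[
\Gd\le h\max\Big\{\alpha,\frac{8h}{T}\Big\}+\frac1T\le9h^2\max\Big\{\alpha,\frac1T\Big\}.
\]
This proves Theorem~\ref{thm:dec}. \qed

\end{document}
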